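# Curvature and memory in the non-monotone spectral projected gradient method, with application to the orthogonal Procrustes problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the speed of the non-monotone spectral projected gradient method depends on the memory of its acceptance test. We consider strongly convex objectives, inactive step safeguards and a sufficient decrease parameter at most $1/4$. On a ball that does not contain the unconstrained minimizer, the method converges linearly at a rate independent of the memory. On every other smooth convex body in dimension at least three, there are a quadratic objective and an open set of initial points for which the number of iterations per digit is asymptotically of the order of the memory. Convergence is then sublinear if all past values are averaged. The same slowdown occurs for an open set of data in the $m\times p$ orthogonal Procrustes problem whenever $2\le p<m$.

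*Keywords:* Non-monotone algorithm; Spectral projected gradient; Umbilical points; Orthogonal Procrustes problem

## 1. Introduction

Many constrained problems have a feasible set onto which projection is cheap. For a problem

$$\text{minimize } f(x)\quad\text{s.t. } x\in\Gamma \tag{1}$$

of this kind, a popular approach is to combine projected gradient steps, the spectral step length of Barzilai and Borwein [2] and a non-monotone acceptance test [3]. Francisco, Viloche Bazán and Weber Mendonça [9], building on [8], gave such a method for an arbitrary closed set $\Gamma\subseteq\mathbb R^n$ and applied it to the orthogonal Procrustes problem. The test compares each trial value with a mean of past values having weight $\eta$ [18], or with the largest of the last $M+1$ values [10].

The usual justification for such a test is that the spectral iteration is locally fast and should be disturbed as little as possible. Without constraints this is well founded. The pure iteration converges on strictly convex quadratics [14], and does so R-linearly [7]. Yang and Yuan [17] recently found its sharp worst-case rate, together with a local version for nonquadratic functions; see also [13]. One therefore expects a long memory to do no harm near the solution. We ask: *on which feasible sets is this expectation correct?*

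Under the assumptions of Section 3, which include strong convexity, smoothness of $\Gamma$ near the minimizer and inactive safeguards, the answer is governed by curvature.

- If the Hessian of $f$, restricted to the tangent space, commutes with the curvature term of the constraint, then the local rate is bounded away from one independently of the memory (Theorem 4).
- If $\Gamma$ has two different principal curvatures at a point, then for some quadratic $f$ and an open set of initial points the memory dictates the rate (Theorem 8). As $\mathrm{tol}\to0$, reducing the error by a factor $\mathrm{tol}$ takes on the order of $(1-\eta)^{-1}\log(1/\mathrm{tol})$ iterations for $1/2\le\eta<1$, and $M\log(1/\mathrm{tol})$ iterations for $M\ge10$. For $\eta=1$ it takes at least of the order of $1/\mathrm{tol}$.

These results single out the balls among smooth convex bodies in dimension at least three (Corollary 9). The slow behavior also occurs for an open set of Procrustes problems of each size $2\le p<m$ (Theorem 11).

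Known linear rates for non-monotone methods require bounded memory, and the bounds deteriorate as it grows [11,12,18]. Our results show that this deterioration really occurs for spectral steps. The closest negative results known to us are the cycles of Dai and Fletcher [6] for box constraints and of Burdakov, Dai and Huang [4] for a nonquadratic function. Both concern the iteration without an acceptance test, away from the solution. Here the test is in force, the iterates converge, and the effect persists in every neighborhood of the minimizer. The influence of linear constraints on spectral steps is studied in [5].

Section 2 describes the algorithm. Section 3 gives sufficient conditions for fast and for slow convergence. Section 4 constructs the slow problems, and Section 5 contains some conclusions.

We write $g=\nabla f$, and $\|\cdot\|$ is the Euclidean norm or the induced operator norm. The relation $u\sim v$ means $u/v\to1$, and $u\asymp v$ means that $|u/v|$ stays between two positive constants.

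## 2. Model algorithm

The spectral parameter is

$$\sigma_0=1,\qquad \sigma_k=\frac{(g(x_k)-g(x_{k-1}))^T(x_k-x_{k-1})}{\|x_k-x_{k-1}\|^2}\quad(k\ge1). \tag{2}$$

The reference value $C_k$ follows one of two rules. The *mean rule*, with $\eta\in[0,1]$, is

$$C_0=f(x_0),\quad q_0=1,\quad q_{k+1}=\eta q_k+1,\quad C_{k+1}=\frac{\eta q_kC_k+f(x_{k+1})}{q_{k+1}}.$$

The *max rule*, with an integer $M\ge0$, is $C_k=\max\{f(x_j):\max\{0,k-M\}\le j\le k\}$. We refer to the rule and its parameter as the *memory*. The following is Algorithm 2 of [9], with $\delta$ restricted to $(0,1/4]$.

**Algorithm 1.** Choose $x_0\in\Gamma$, $\delta\in(0,1/4]$, $0<\rho_a\le\rho_b$ and $1<\zeta_1\le\zeta_2$. Set $k\leftarrow0$.

**Step 1.** Compute $\sigma_k$ and $C_k$, and set $\rho=\max\{\min\{\sigma_k/2,\rho_b\},\rho_a\}$.

**Step 2.** Put $\tau=\sigma_k/2+\rho$. If $x_k$ is a nearest point of $\Gamma$ to $x_k-g(x_k)/\tau$, stop. Otherwise let $x^+$ be such a nearest point.

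**Step 3.** Put $\Phi=g(x_k)^T(x^+-x_k)+(\sigma_k/4)\|x^+-x_k\|^2$. If

$$f(x^+)\le C_k+\delta\Phi, \tag{3}$$

set $x_{k+1}=x^+$, $k\leftarrow k+1$ and go to Step 1. Otherwise replace $\rho$ by a number in $[\zeta_1\rho,\zeta_2\rho]$ and go to Step 2.

The trial with $\tau=\sigma_k$ is the *spectral step*. A run that stops is continued as a constant sequence. The parameters $\delta,\zeta_1,\zeta_2$ are fixed throughout. Constants and examples may depend on them, but never on the memory.

## 3. Convergence analysis

Let $x_*\in\Gamma$, $f_*=f(x_*)$ and $g_*=g(x_*)$. In this section we assume the following.

**A1.** $f\in C^2(\mathbb R^n)$ and $\ell I\preceq\nabla^2f\preceq LI$ with $\ell>0$. The safeguards are inactive, that is, $2\rho_a\le\ell$ and $L\le2\rho_b$.

**A2.** There is $\ell_0\in[0,\ell)$ such that $g_*^T(x-x_*)\ge-(\ell_0/2)\|x-x_*\|^2$ for all $x\in\Gamma$.

**A3.** Near $x_*$, either (a) $\Gamma$ is a $C^2$ submanifold $\Sigma$ of positive dimension, or (b) $\Gamma$ is a closed domain with $C^2$ boundary $\Sigma\ni x_*$, and $g_*\ne0$.

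If $\Gamma$ is convex, A2 holds at the minimizer with $\ell_0=0$. In general, A1 and A2 give

$$f(x)-f_*\ge\tfrac12(\ell-\ell_0)\|x-x_*\|^2\qquad(x\in\Gamma), \tag{4}$$

so $x_*$ is the unique global minimizer. We write $F_k=f(x_k)-f_*$, $D_k=C_k-f_*$ and $\bar\tau=2\zeta_2L$.

**Lemma 1.** *The algorithm is well defined, and $F_{k+1}\le D_{k+1}\le D_k$. If $\sigma_k\in[\ell,L]$, which holds for all $k\ge1$, then the first trial is the spectral step, all trials have $\tau\in[\sigma_k,\bar\tau]$, and*

$$F_{k+1}\le D_k-(\delta\ell/4)\|x_{k+1}-x_k\|^2. \tag{5}$$

*For the mean rule, $D_k\ge\eta^kF_0/q_k$.*

**Proof.** Let $d=x^+-x_k$. Since $x^+$ is a nearest point, $g(x_k)^Td\le-(\tau/2)\|d\|^2$. Hence $\Phi\le0$, and $\Phi\le-(\ell/4)\|d\|^2$ if $\tau\ge\sigma_k\ge\ell$. If $\tau\ge2L$, then

$$f(x^+)\le f(x_k)+g(x_k)^Td+(L/2)\|d\|^2\le f(x_k)+\delta\Phi,$$

so (3) holds provided $F_k\le D_k$. The assertions now follow by induction from the definitions of $C_k$. For the last one, use $q_{k+1}D_{k+1}\ge\eta q_kD_k$. □

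Let $T$ be the tangent space of $\Sigma$ at $x_*$ and $\Pi$ the orthogonal projection onto it. Near $x_*$, the manifold $\Sigma$ is a graph $x(e)=x_*+e+\varphi(e)$, where $e\in T$, $\varphi(e)\in T^\perp$, $\varphi(0)=0$ and $\varphi'(0)=0$. Define symmetric operators on $T$ by

$$H=\Pi\nabla^2f(x_*)|_T,\qquad W=\nabla^2(g_*^T\varphi)(0),\qquad G=H+W.$$

Thus $W$ is the second fundamental form in the direction $g_*$. By A2, $g_*\perp T$ and $W\succeq-\ell_0I$, so $G\succ0$. Put

$$E(e)=\tfrac12e^TGe,\qquad R(s)=\frac{s^THs}{s^Ts},\qquad S(\tau)=(\tau I+W)^{-1}(\tau I-H).$$

A point $x\in\Gamma$ near $x_*$, with $e=\Pi(x-x_*)$, is called *tangential* if $\|x-x(e)\|\le\|e\|^3$. Points of $\Sigma$ are tangential. At tangential points, $f(x)-f_*=E(e)+o(\|e\|^2)$.

The next lemma is a form of the classical formula for the derivative of a metric projection [1].

**Lemma 2.** *Let $x\to x_*$ in $\Gamma$, and let $x^+$ be a nearest point of $\Gamma$ to $x-g(x)/\tau$. Uniformly in $\tau\in[\ell,\bar\tau]$:*

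(i) *$x^+\in\Sigma$ and $\|x^+-x_*\|=O(\|x-x_*\|)$.*

(ii) *If $x\ne x_*$ is tangential and $s=S(\tau)e-e=-(\tau I+W)^{-1}Ge$, then $x^+-x=s+o(\|e\|)$, and the quotient (2) formed from $x$ and $x^+$ is $R(s)+o(1)$.*

**Proof.** Write $x-g(x)/\tau=x_*-g_*/\tau+d$ and $u=x^+-x_*$. Then $\|d\|=O(\|x-x_*\|)$. Comparing $x^+$ with $x_*$ gives $\|u\|^2+2g_*^Tu/\tau\le2d^Tu$, and A2 yields $(1-\ell_0/\ell)\|u\|\le2\|d\|$. In case (b), an interior point $x^+$ would satisfy $u=d-g_*/\tau$, which is not small. This proves (i).

Let $e^+=\Pi u$. The vector $u+g_*/\tau-d$ is normal to $\Sigma$ at $x^+$, so $e^++We^+/\tau=\Pi d+o(\|d\|)$. For tangential $x$ we have $\Pi d=(I-H/\tau)e+o(\|e\|)$. Hence $e^+=S(\tau)e+o(\|e\|)$. Since $\|s\|\asymp\|e\|$, (ii) follows. □

**Lemma 3.** *There is $c\in(0,1)$ such that $F_{k+1}\le(1-c)D_k$ whenever $x_k$ is tangential and close enough to $x_*$, and $\sigma_k\in[\ell,L]$.*

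**Proof.** Lemma 2 gives $F_{k+1}=O(\|x_k-x_*\|^2)=O(\|x_{k+1}-x_k\|^2)$. Insert this in (5). □

The rate given by Lemma 3 deteriorates with the memory. In the commuting case one can do better, by adapting the induction on eigencomponents of Raydan [14] and Dai and Liao [7].

**Theorem 4.** *Assume A1–A3 and $HW=WH$. There are $\alpha\in(0,1)$, $C>0$ and a neighborhood $\mathcal V$ of $x_*$, all independent of the memory, such that $x_k\in\mathcal V$ with $k\ge1$ implies*

$$\|x_{k+j}-x_*\|\le C\alpha^j\|x_k-x_*\|\qquad(j\ge0).$$

*If $\eta>\alpha^2$, or if $M$ is large enough, such a run rejects only finitely many spectral steps.*

**Proof.** First consider nonzero vectors satisfying

$$e_{j+1}=S(\tau_j)e_j,\qquad \tau_j\in[\ell,\bar\tau],\qquad \tau_{j+1}\ge R(e_{j+1}-e_j). \tag{6}$$

We claim that $e_j\to0$. Use a common orthonormal eigenbasis, with eigenvalues $h_1\le h_2\le\cdots$ of $H$ and $w_i$ of $W$. A step multiplies the component $e^i$ by $(\tau-h_i)/(\tau+w_i)$. These factors are bounded in modulus by some $b\ge1$. Since $h_i+w_i$ and $\tau+w_i$ are at least $\ell-\ell_0$, there are $\chi>0$ and $\alpha_0<1$ such that the modulus is at most $\alpha_0$ when $\tau\ge h_i-\chi$.

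Suppose that the norm $u_j$ of the first $i-1$ components tends to zero, which is vacuous for $i=1$. Each component of $e_{j+1}-e_j$ is comparable to the same component of $e_j$. Hence there is $C'$ such that $|e_j^i|>C'u_j$ implies $\tau_{j+1}\ge h_i-\chi$.

Given $\epsilon>0$, it follows that for large $j$ the inequality $|e_j^i|>\epsilon$ implies $|e_{j+2}^i|\le\alpha_0|e_{j+1}^i|$. Thus $|e^i_j|\le\epsilon$ infinitely often. After each such large index, the component can grow for at most two steps before it returns below $\epsilon$. Therefore $\limsup_j|e_j^i|\le b^2\epsilon$, and the claim follows by induction on $i$.

Next, there is $J$ such that any iterate $x_k\in\Sigma$ within distance $1/J$ of $x_*$, with $k\ge1$, is followed within $J$ steps by one at most half as far from $x_*$. Otherwise, take a counterexample for each $J$ and normalize its errors by $\|x_k-x_*\|$. By Lemmas 1 and 2, a diagonal subsequence converges to a solution of (6) with $\|e_j\|\ge1/2$ for all $j$, which is impossible. The counterexamples may have different memories, so $J$ is independent of the memory. The linear rate follows from this and Lemma 2(i).

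Finally, at $x_k\in\Sigma$ near $x_*$, both $f(x^+)-f_*$ and $\Phi=f(x^+)-f(x_k)+O(\|x^+-x_k\|^2)$ are $O(\|x_k-x_*\|^2)$. Thus (3) holds once $D_k/\|x_k-x_*\|^2$ exceeds a fixed constant. For the mean rule use $D_k\ge\eta^kF_0/(k+1)$. For the max rule use $D_k\ge F_{k-M}$, (4) and the rate just proved. □

We now describe the opposite behavior.

**Definition 1.** Problem (1) is *memory-limited* if there are $c\in(0,1)$ and a relatively open set $\mathcal U\subset\Gamma$, with $x_*$ in its closure, such that the following holds. Every run from $\mathcal U$, with any $\eta\in[1/2,1]$ or any $M\ge10$, is infinite, rejects a spectral step in every $\lceil1/c\rceil$ consecutive iterations, and satisfies for all $k$

$$c\,\frac{\eta^k}{q_k}\le\frac{F_k}{F_0}\le\exp\Big(-c\sum_{j=1}^k\frac1{q_j}\Big)\qquad\text{(mean rule)}, \tag{7}$$

$$c^{\,1+\lceil k/M\rceil}\le\frac{F_k}{F_0}\le(1-c)^{\lfloor k/(M+1)\rfloor}\qquad\text{(max rule)}. \tag{8}$$

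Since $q_k\le\min\{k+1,(1-\eta)^{-1}\}$, these bounds give the iteration counts stated in the introduction.

Instability of the pure spectral iteration would not be enough to prove (7) or (8), because a rejection might move the iterates out of the unstable regime. We need a regime that survives rejections.

A *state* is a pair $(e,\sigma)$ with $0\ne e\in T$ and $\sigma\ge\ell$. A *model step* with parameter $\tau$ maps it to $(S(\tau)e,\,R(S(\tau)e-e))$. A *$\theta$-cycle* of length $N$ consists of $N-1$ model steps with $\tau=\sigma$, followed by one with $\tau=\theta\sigma$, where $\sigma$ is always the current value. Fix

$$\omega=3^{-9},\qquad\Theta=\zeta_2\sqrt{10/\omega}.$$

**Definition 2.** Let $K$ be a nonempty set of states with $\ell<\sigma<L$, invariant under nonzero scaling of $e$, whose section $\|e\|=1$ is compact. It is a *trap* of length $N$, $2\le N\le10$, if for every $(e_0,\sigma)\in K$ and $\theta\in[1,\Theta]$:

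(T1) the $\theta$-cycle satisfies $0<E(e_j)<(\omega/20)E(e_0)$ for $1\le j<N$;

(T2) it ends in the interior of $K$, and $E(e_N)<5\theta^{-2}E(e_0)$;

(T3) two consecutive $1$-cycles give $E(e_{2N})>2E(e_N)$.

**Theorem 5.** *Assume A1–A3 with $\ell_0\le\ell/9$. If $(H,W)$ has a trap whose interior contains a state with $\sigma=1$, then (1) is memory-limited.*

**Proof.** Let $\mathcal U$ consist of the points $x\in\Gamma$ in a small ball about $x_*$ for which $\|x-x(e)\|<\|e\|^3$ and $(e,1)\in\operatorname{int}K$. By (4) and $F_k\le F_0$, all iterates stay as close to $x_*$ as we wish when the ball is small. By Lemma 2 they are tangential.

By Lemma 2 and compactness, up to two cycles of actual steps from a state in $K$, after normalization, are uniformly close to the corresponding model cycles. So (T1)–(T3) hold for the actual points, with $f-f_*$ in place of $E$. Also, there is $c_1\in(0,1)$ such that $f-f_*$ stays above $c_1$ times its initial value throughout each cycle.

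*A sufficient condition for acceptance.* Write $F^+=f(x^+)-f_*$. Since $H\preceq\frac98G$ and $E(e^+-e)\le2E(e)+2E(e^+)$, near $x_*$ we have

$$f(x^+)-f(x_k)-g(x_k)^T(x^+-x_k)\le\tfrac52(F_k+F^+).$$

Hence $-\Phi\le\frac72F_k+\frac32F^+$. As $\delta\le1/4$, a trial is accepted whenever

$$\tfrac78F_k+\tfrac{11}8F^+\le D_k. \tag{9}$$

*The run consists of cycles.* Suppose that the state at iteration $k$ is in $K$. We have $D_{k+j}\ge\omega F_k$ for $0\le j\le9$. This is immediate for $M\ge10$, and for $\eta\ge1/2$ it follows from $D_{j+1}\ge D_j/3$. Together with $D_k\ge F_k$, conditions (T1) and (9) show successively that the first $N-1$ spectral steps are accepted.

In the last iteration, (T1) and (9) show that any trial with $F^+\le D_{k+N-1}/2$ is accepted. By (T2), this includes every trial $\tau=\theta\sigma_{k+N-1}$ with $\sqrt{10/\omega}\le\theta\le\Theta$. A rejection multiplies $\tau$ by at most $\zeta_2$, so the accepted $\theta$ lies in $[1,\Theta]$. The state at iteration $k+N$ is therefore in $K$ again.

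*The error stays comparable to the reference value.* Let cycle $i$ start at iteration $iN$, and put $a_i=F_{iN}/D_{iN}\le1$, so that $a_0=1$. Since $D_k$ is nonincreasing, the following hold.

- In all cases, $a_{i+1}\ge c_1a_i$.
- If cycle $i$ contains a rejection, then $5F_{iN}>F^+>D_{iN+N-1}/2$ for the rejected trial. Hence $a_{i+1}\ge c_1/10$.
- If cycles $i-1$ and $i$ contain no rejection, then $a_{i+1}\ge2a_i$ by (T3).

By induction, $a_i\ge c_1^2/10$ for all $i$. Since $a_i\le1$, the number of consecutive cycles without a rejection is bounded. Moreover, $F_k\ge c_2D_k$ for all $k$, with $c_2=c_1^3/10$.

The lower bound in (7) now follows from Lemma 1, and that in (8) from $D_{k+M}\ge F_k\ge c_2D_k$. Lemma 3 gives $D_{k+1}\le(1-c/q_{k+1})D_k$ for the mean rule and $D_{k+M+1}\le(1-c)D_k$ for the max rule. These yield the upper bounds. □

The next lemma reduces the construction of traps to dimension two.

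**Lemma 6.** *Let $T=T_1\oplus T_2$ be an orthogonal splitting invariant under $H$ and $W$, and let $K_1$ be a trap in $T_1$. Suppose that along every $\theta$-cycle from $K_1$, $1\le\theta\le\Theta$, the product of the operators $S(\tau_j)|_{T_2}$ has norm less than $\|e_N\|/\|e_0\|$. Then $(H,W)$ has a trap.*

**Proof.** Take $K=\{(e+e',\sigma):(e,\sigma)\in K_1,\ e'\in T_2,\ \|e'\|\le t\|e\|\}$. As $t\to0$, the parameters $\tau_j$ and the normalized vectors of each cycle converge uniformly to those in $T_1$. By compactness, all strict inequalities persist for small $t$. The hypothesis ensures that the final ratio $\|e'\|/\|e\|$ is less than $t$. □

**Remark 1.** By the same compactness argument, a trap remains a trap under small perturbations of $H,W,\ell,L$. Also, multiplying $f$ by $t>0$ transforms a trap by $(e,\sigma)\mapsto(e,t\sigma)$. A trap has nonempty interior by (T2), so the condition $\sigma=1$ in Theorem 5 can always be met by scaling $f$.

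## 4. Construction of memory-limited problems

This section has two parts. The first uses a cycle of ten steps, which works with an arbitrarily weak curvature term. The second uses a cycle of four steps, which fits the structure of the Procrustes problem.

In both parts $T_1$ is a plane with coordinates $e=(y,z)$, on which

$$H=\ell I+\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad W+\ell I=\begin{pmatrix}a_1&b\\b&a_2\end{pmatrix}. \tag{10}$$

For a model step, write $\nu=\tau-\ell$, $Ge=(r',r'')$, $s=e^+-e=(s',s'')$ and $\Delta=(\nu+a_1)(\nu+a_2)-b^2$. The identities $(\tau I+W)s=-Ge$ and $Ge^+=(H-\tau I)s$ give

$$s'=-\frac{(\nu+a_2)r'-br''}{\Delta},\qquad s''=-\frac{(\nu+a_1)r''-br'}{\Delta}, \tag{11}$$

$$Ge^+=(-\nu s',\,(1-\nu)s''),\qquad \sigma^+-\ell=\frac{(s'')^2}{(s')^2+(s'')^2}. \tag{12}$$

When the numerator of $s'$ involves cancellation, we use the equivalent formula

$$s'=-\frac{y\det G-(1-\nu)r'}{\Delta}. \tag{13}$$

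All asymptotic relations below refer to $\varepsilon\to0$. They are uniform in the initial state and in $\theta\in[1,\Theta]$.

Put $\beta=\varepsilon^9$ and $U=2^{-1/3}\varepsilon^{29}$. Define $\lambda>0$ and $\mu>0$ by

$$\lambda+\beta^2\lambda^2=1+U/\beta,\qquad \mu^3=\frac{\beta^{20}}{\lambda(1+\beta^2)^8}. \tag{14}$$

Then $\lambda\to1$ and $\mu\sim\varepsilon^{60}$.

**Lemma 7.** *In (10), let $a_1=a_2=\mu$, $b=\beta\mu$ and $\ell\sim\mu$. For small $\varepsilon$ there is a trap of length $10$. Along its cycles, $\|e_{10}\|\asymp\|e_0\|$ and*

$$\prod_{j=0}^9\frac{1-\nu_j}{\nu_j+\mu}\to0. \tag{15}$$

**Proof.** Put $V=\mu(1+\beta^2)^2/\beta^5$ and $\gamma=b/U^2$. Then

$$b\sim\varepsilon^{69},\quad V\sim\varepsilon^{15},\quad V^4=\mu/\lambda,\quad\gamma\asymp\varepsilon^{11},\quad b\beta^2/U^3\to2,\quad\det G=\mu(1+O(\mu)).$$

Let $K_1$ consist of the states with $y\ne0$ and

$$\vartheta:=\gamma|z/y|\in[0.9,\,2\Theta],\qquad (1+\ell-\sigma)/\gamma^2\in[(2\Theta)^{-2},\,2].$$

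*Steps 0–2.* Normalize $y_0=1$. We use (11) and (12), with (13) for $s_0'$.

| $j$ | $1-\nu_j$ | $r'_j$ | $r''_j$ | $s'_j$ | $s''_j$ |
|---|---|---|---|---|---|
| 0 | $\asymp\varepsilon^{22}$ | $O(\varepsilon^{58})$ | $\asymp\varepsilon^{-11}$ | $\sim-\mu$ | $\asymp\varepsilon^{-11}$ |
| 1 | $\asymp\varepsilon^{142}$ | $\sim\mu$ | $\asymp\varepsilon^{11}$ | $\sim-\mu$ | $\asymp\varepsilon^{11}$ |
| 2 | $\asymp\varepsilon^{98}$ | $\sim\mu$ | $\asymp\varepsilon^{153}$ | $\sim-\mu$ | $\sim b\mu$ |

Hence $\nu_3\asymp\varepsilon^{138}$, $r_3'\sim\mu$ and $r''_3\asymp\varepsilon^{227}$. Rescale the whole orbit by a factor $1+o(1)$ so that $r_3'=\mu$ exactly.

*Step 3.* Put $\chi=1/(1-\beta^2)$. We have $y_3=((1+\mu)r_3'-br_3'')/\det G=1+O(\varepsilon^{78})$. By (11), $s_3=(-\chi,\chi\beta)$ with relative error $O(\varepsilon^{78})$ in each entry. Thus $y_4=-\chi\beta^2+O(\varepsilon^{78})$.

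*Steps 4–7.* Put $\bar\nu=\beta^2/(1+\beta^2)$ and $Y=\chi\mu\beta^2$. In the next table, every entry written without $O(\cdot)$ has relative error $O(\varepsilon^{24})$.

| $j$ | parameter | $r'_j$ | $r''_j$ | $s'_j$ | $s''_j$ |
|---|---|---|---|---|---|
| 4 | $\nu=\bar\nu$ | $O(\varepsilon^{138})$ | $\chi\beta$ | $\chi\beta b/\bar\nu^2$ | $-\chi\beta/\bar\nu$ |
| 5 | $1-\nu=b^2/\bar\nu^2$ | $O(\varepsilon^{60})$ | $-\chi/\beta$ | $Y$ | $\chi/\beta$ |
| 6 | $1-\nu=O(\varepsilon^{174})$ | $-Y$ | $VY$ | $Y$ | $-VY$ |
| 7 | $\nu=V^2$ | $-Y$ | $O(\varepsilon^{189}Y)$ | $Y/V^2$ | $-bY/V^4$ |

Row 4 uses $\mu/\bar\nu=O(\varepsilon^{42})$. Since $s_4'=O(\varepsilon^{42})$, we have $y_5=-\chi\beta^2(1+O(\varepsilon^{24}))$, and (13) gives $s_5'$. Row 6 uses the identity $\chi b^2/(\beta\bar\nu^2)=VY$ and $b/V=O(\varepsilon^{54})$. Row 7 uses that $V^2$ and $\mu/V^2$ are $O(\varepsilon^{30})$.

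*Step 8.* Since $V^4=\mu/\lambda$, we obtain $\nu_8=\lambda\beta^2\mu$, $r_8'=-Y$ and $r_8''=-\lambda\beta Y$, again with relative errors $O(\varepsilon^{24})$. Here $\Delta\sim\mu^2$, so $s_8'\sim Y/\mu\sim\beta^2$. By (14) and $U/\beta\asymp\varepsilon^{20}$,

$$s_8''=\frac{\beta\mu Y}{\Delta}\big(\lambda+\beta^2\lambda^2-1+O(\varepsilon^{24})\big)\sim\beta^2U.$$

*Step 9.* Now $\sigma_9-\ell\sim U^2$ and $\ell=o(U^2)$, so $\tau=\theta\sigma_9$ gives $\nu_9\sim\theta U^2$. Also $r_9'=O(\varepsilon^{96})$ and $r_9''\sim\beta^2U$. Hence

$$s_9'\sim\frac{b\beta^2}{\theta^2U^3}\sim\frac2{\theta^2},\qquad s_9''\sim-\frac{\beta^2}{\theta U}\sim-\frac2{\theta\gamma}.$$

*Verification.* Summing the $s_j'$ gives $y_j=O(1)$ for $j\le9$, and $y_9=o(1)$. From $z=(r''-by)/(1+\mu)$ we get $z_j=O(\varepsilon^{-9})$ for $1\le j\le9$, and $z_9=o(1)$. Since $E(e_0)\sim\vartheta^2/(2\gamma^2)\asymp\varepsilon^{-22}$, condition (T1) holds. Furthermore,

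$$\gamma|z_{10}/y_{10}|\sim\theta,\qquad \frac{1+\ell-\sigma_{10}}{\gamma^2}\sim\theta^{-2},\qquad\frac{E(e_{10})}{E(e_0)}\sim\frac{\|e_{10}\|^2}{\|e_0\|^2}\sim\frac4{\theta^2\vartheta^2}.$$

As $4/0.81<5$, this proves (T2). After a $1$-cycle we have $\vartheta\sim1$, which gives (T3).

Finally, the factors in (15) are $O(\varepsilon^i)$ with $i=22,142,98,-60,-18,102,174,-30,-60,-58$, respectively. These exponents sum to $312$. □

**Theorem 8.** *Let the closed set $\Gamma$ be, near $x_*$, a $C^2$ submanifold $\Sigma$ or a domain with $C^2$ boundary $\Sigma\ni x_*$. Let $\xi$ be a unit normal to $\Sigma$ at $x_*$, pointing inward in the second case. Suppose that the second fundamental form in the direction $\xi$ is not a multiple of the identity. Then there is a strongly convex quadratic $f$, with unique minimizer $x_*$ on $\Gamma$ and $g_*$ a positive multiple of $\xi$, such that (1) is memory-limited whenever the safeguards are inactive. The Hessian of $f$ has only two distinct eigenvalues.*

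**Proof.** Let $\kappa_1<\kappa_2$ be eigenvalues of $\nabla^2(\xi^T\varphi)(0)$, with orthonormal eigenvectors $u_1,u_2$. Let $T_1$ be their span, with basis $u=(u_2+u_1)/\sqrt2$ and $(u_2-u_1)/\sqrt2$. With the parameters of Lemma 7, set

$$t=\frac{2b}{\kappa_2-\kappa_1}=o(\mu),\qquad\ell=\mu-\frac{t(\kappa_1+\kappa_2)}2,$$

$$f(x)=t\,\xi^T(x-x_*)+\tfrac12(x-x_*)^T\big((\ell+1)I-uu^T\big)(x-x_*).$$

There is $C$ with $\xi^T(x-x_*)\ge-C\|x-x_*\|^2$ on $\Gamma$. This follows from smoothness near $x_*$ and from the Cauchy–Schwarz inequality elsewhere. So A2 holds with $\ell_0=2Ct\le\ell/9$ for small $\varepsilon$.

On $T_1$, the pair $(H,W)$ is that of Lemma 7. On its orthogonal complement in $T$, we have $H=(\ell+1)I$ and $\|W\|=o(\mu)$, so $\|S(\tau_j)\|\sim(1-\nu_j)/(\nu_j+\mu)$ there. By (15) and Lemma 6 there is a trap. Scale $f$ as in Remark 1 and apply Theorem 5. □

If instead the second fundamental form in the direction $g_*$ is a multiple of the identity, then $W$ commutes with every $H$ and Theorem 4 applies. The geometric condition in Theorem 8 is therefore sharp under A1–A3. For convex bodies this gives a global statement.

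**Corollary 9.** *Let $\Gamma\subset\mathbb R^n$, $n\ge3$, be a compact convex set with nonempty interior and $C^\infty$ boundary. Consider objectives and safeguards satisfying A1, with the unconstrained minimizer outside $\Gamma$.*

(i) *If $\Gamma$ is a ball, then for each such $f$ there is $\alpha<1$ such that every run, with any memory, satisfies $\limsup_k\|x_k-x_*\|^{1/k}\le\alpha$.*

(ii) *If $\Gamma$ is not a ball, then (1) is memory-limited for some such quadratic $f$.*

**Proof.** (i) Assumptions A2 and A3(b) hold, and $W$ is a multiple of the identity. By Theorem 4, it suffices to show that $x_*$ is an accumulation point of every run.

We have $\liminf_k\|x_{k+1}-x_k\|=0$. Otherwise (5) would force $D_k\to-\infty$ under either rule, where for the mean rule we use $\sum1/q_k=\infty$. So some accumulation point $\bar x$ is the projection of $\bar x-g(\bar x)/\tau$ for some $\tau>0$. By convexity, $\bar x=x_*$.

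(ii) A compact connected smooth hypersurface of $\mathbb R^n$, $n\ge3$, all of whose points are umbilical is a sphere [16, Chapter 7]. Hence $\partial\Gamma$ has a non-umbilical point, and Theorem 8 applies there. Since $g_*\ne0$, the unconstrained minimizer lies outside $\Gamma$. □

### 4.1. Application to the orthogonal Procrustes problem

For $A\in\mathbb R^{m\times m}$ and $B\in\mathbb R^{m\times p}$, consider

$$\text{minimize }\tfrac12\|AX-B\|_F^2\quad\text{s.t. }X^TX=I,\quad X\in\mathbb R^{m\times p}. \tag{16}$$

At a stationary point, $g_*=-X_*\Lambda$ with $\Lambda$ symmetric. For every feasible $X$,

$$\langle g_*,X-X_*\rangle=\tfrac12\operatorname{Tr}\big((X-X_*)\Lambda(X-X_*)^T\big). \tag{17}$$

Thus A2 holds with $\ell_0=\max\{0,-\lambda_{\min}(\Lambda)\}$, provided this number is less than $\ell=\lambda_{\min}(A^TA)$. On tangent vectors $Z$, the quadratic forms of $H$ and $W$ are $\|AZ\|_F^2$ and $\operatorname{Tr}(Z\Lambda Z^T)$.

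Theorem 8 does not cover (16), because here the Hessian must act by left multiplication. We use a second planar trap.

**Lemma 10.** *In (10), let $\ell=\varepsilon^4/2$ and $W=\varepsilon^2uu^T$, where $u=(\sqrt{1-\varepsilon^2},\varepsilon)^T$. For small $\varepsilon$ there is a trap of length $4$. Along its cycles, $\|e_4\|\asymp\|e_0\|$, $1-\nu_j=O(\varepsilon^2)$ for $j\le2$, and $\tau_3\asymp\varepsilon^4$.*

**Proof.** Here $a_1\sim\varepsilon^2$, $b\sim\varepsilon^3$, $a_2=3\varepsilon^4/2$ and $\det G\sim\varepsilon^2$. Let $K_1$ consist of the states with $y\ne0$ and

$$\vartheta:=\varepsilon|z/y|\in[0.9,\,1.1],\qquad(1+\ell-\sigma)/\varepsilon^2\in[1,\,(1+\Theta)^2].$$

Normalize $y_0=1$. Formulas (11) and (12), with (13) for $s_0'$, give the following.

| $j$ | $1-\nu_j$ | $r'_j$ | $r''_j$ | $s'_j$ | $s''_j$ |
|---|---|---|---|---|---|
| 0 | $\asymp\varepsilon^2$ | $O(\varepsilon^2)$ | $\asymp\varepsilon^{-1}$ | $\sim-\varepsilon^2$ | $\asymp\varepsilon^{-1}$ |
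| 1 | $\asymp\varepsilon^6$ | $\sim\varepsilon^2$ | $\asymp\varepsilon$ | $\sim-\varepsilon^2$ | $\asymp\varepsilon$ |
| 2 | $\asymp\varepsilon^2$ | $\sim\varepsilon^2$ | $\asymp\varepsilon^7$ | $\sim-\varepsilon^2$ | $\sim\varepsilon^5$ |

Thus $y_j\sim1$ and $z_j=O(\varepsilon)$ for $1\le j\le3$. Since $E(e_0)\asymp\varepsilon^{-2}$, condition (T1) holds.

Next, $r_3'\sim\varepsilon^2$, $r_3''\asymp\varepsilon^7$ and $\sigma_3-\ell\sim\varepsilon^6$. Hence $\tau_3\sim\theta\varepsilon^4/2$ and $\Delta=\tau_3(\tau_3+\varepsilon^2)\sim\theta\varepsilon^6/2$. By (11), $s_3'\sim-(1+2/\theta)$ and $s_3''\sim2/(\theta\varepsilon)$. Therefore

$$y_4\sim-\frac2\theta,\qquad z_4\sim\frac2{\theta\varepsilon},\qquad\frac{1+\ell-\sigma_4}{\varepsilon^2}\sim\Big(1+\frac\theta2\Big)^2,\qquad\frac{E(e_4)}{E(e_0)}\sim\frac4{\theta^2\vartheta^2}.$$

The new value of $\vartheta$ tends to $1$, and (T2) and (T3) follow. □

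**Theorem 11.** *For every $2\le p<m$ there is a nonempty open set of pairs $(A,B)$ for which $A$ is nonsingular, (16) has a unique global minimizer, and the problem is memory-limited whenever the safeguards are inactive.*

**Proof.** Let $\ell=\varepsilon^4/2$. Let $d\in\mathbb R^m$ have entries $d_2=\sqrt2\,\varepsilon$, $d_{p+1}=\sqrt{1-\varepsilon^2}$ and zeros elsewhere. Let $J$ be diagonal, with $J_{ii}=1$ for $i>p+1$ and zeros elsewhere. Define

$$A=(\ell I+dd^T+J)^{1/2},\quad X_*=\begin{pmatrix}I_p\\0\end{pmatrix},\quad\Lambda=\operatorname{diag}(0,2\varepsilon^2,\dots,2\varepsilon^2),\quad B=AX_*+A^{-1}X_*\Lambda.$$

Then $g_*=-X_*\Lambda$, and (17) gives A2 with $\ell_0=0$.

A tangent vector $Z$ has a skew-symmetric top block. Put $\Omega_{ij}=\sqrt2Z_{ij}$ for $i,j\le p$. The $\Omega_{ij}$ with $i<j$ and the $Z_{ij}$ with $i>p$ are orthonormal coordinates, in which

$$\langle Z,(H-\ell I)Z\rangle=\sum_{j\ne2}\big(\varepsilon\Omega_{2j}+\sqrt{1-\varepsilon^2}Z_{p+1,j}\big)^2+(1-\varepsilon^2)Z_{p+1,2}^2+\sum_{i>p+1}\sum_jZ_{ij}^2,$$

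$$\langle Z,WZ\rangle=\sum_{i<j}\frac{\Lambda_{ii}+\Lambda_{jj}}2\,\Omega_{ij}^2+\sum_{i>p}\sum_j\Lambda_{jj}Z_{ij}^2.$$

The plane $T_1$ of the coordinates $(\Omega_{21},Z_{p+1,1})$ is invariant under both operators. In the variables

$$y=\sqrt{1-\varepsilon^2}\,\Omega_{21}-\varepsilon Z_{p+1,1},\qquad z=\varepsilon\Omega_{21}+\sqrt{1-\varepsilon^2}\,Z_{p+1,1},$$

it carries exactly the pair of Lemma 10.

On each plane $(\Omega_{2j},Z_{p+1,j})$ with $j\ge3$ we have $W=2\varepsilon^2I$. In the remaining coordinates both forms are diagonal. So the orthogonal complement of $T_1$ has a common eigenbasis, and each pair of eigenvalues $(h,w)$ is of one of two types.

- If $h=\ell$, then $w\ge\varepsilon^2$. The factors $(\tau_j-h)/(\tau_j+w)$ are $O(1)$ for $j\le2$ and $O(\varepsilon^2)$ for $j=3$.
- Otherwise $h-\ell\in\{1-\varepsilon^2,1\}$ and $w\ge0$. The factors are $O(\varepsilon^2)$ for $j\le2$ and $O(\varepsilon^{-4})$ for $j=3$.

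In both cases the product is $O(\varepsilon^2)$, so Lemma 6 gives a trap. Fix a small $\varepsilon$ and scale $(A,B)$ so that the interior of the trap contains a state with $\sigma=1$.

It remains to perturb the data. By compactness and uniqueness, any global minimizer $\tilde X$ for nearby data is near $X_*$, and its multiplier is near that of $X_*$. By (17), A2 holds at $\tilde X$ with $\ell_0\le\ell/9$. Identify the two tangent spaces by an orthogonal matrix near $I$ that maps $X_*$ to $\tilde X$. The new pair $(H,W)$ is then near the old one, and the trap persists by Remark 1. Theorem 5 completes the proof. □

**Remark 2.** Suppose that $A$ is nonsingular. If the optimal residual is zero, then $\Lambda=0$ and Theorem 4 applies. It also applies if $p=1$ and $\Lambda>-\lambda_{\min}(A^TA)$. The residuals reported in [9] are all close to zero, so those experiments appear to lie in the favorable class.

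**Remark 3.** The singular values of the matrix $A$ constructed above form two tight clusters, and global optimality of $X_*$ is certified by its multiplier through (17). The slowdown thus occurs on instances that do not exhibit the difficulty behind the NP-hardness of the general problem [15].

## 5. Conclusions

The spectral quotient measures the curvature of the objective, whereas the projection brings in the curvature of the feasible set. Under A1–A3, if the two commute, the local rate is bounded independently of the memory. Any difference between two principal curvatures allows a quadratic objective for which, from an open set of initial points, spectral steps are rejected with positive frequency and the error stays comparable to that of the reference value. The same happens for an open set of Procrustes problems of each size $2\le p<m$.

These are worst-case results. The examples are very ill-conditioned and require a safeguard interval $[2\rho_a,2\rho_b]$ containing the spectrum of the Hessian, so they do not cover the particular safeguards used in the experiments of [9]. How often the effect occurs at moderate condition numbers is not addressed here.
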